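# When Is Predictive Enforcement a Cutoff Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Che, Kim, and Mierendorff study a policymaker who learns about a switching two-state crime condition through her own conclusive detections. With constant parameters and a linear cost, she should enforce when her belief exceeds a cutoff. This paper keeps the linear cost but lets the switching rates, the crime rate, the cost, and the harm be bounded processes driven by exogenous data. The data need not be Markov or stationary, and they may carry inconclusive information about the state. A cutoff rule is optimal for every harm process if and only if the ratio of cost to crime rate grows, in expectation under the safe state, at a rate of at most $r+\rho_L+\sqrt{8\rho_L\rho_H}$. Here $r$ is the discount rate and $\rho_L,\rho_H$ are the switching rates. Separately, for constant parameters and any convex cost, optimal enforcement is nondecreasing in the belief and the three regimes of the linear model persist.

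**Keywords:** Data-driven enforcement, restless bandit, covariates, cutoff policy, convex cost

## 1 Introduction

A police department that forecasts crime has more to go on than its own arrests. It sees the calendar, the weather, foot traffic, and tips from residents. These affect how harmful a crime is, how costly a patrol is, and how quickly local conditions change. The forecast is then commonly used in a simple way: patrol when predicted risk is high enough. When is such a rule optimal?

Che, Kim, and Mierendorff (2024) (henceforth, CKM) answer this question when all parameters are constant. A hidden crime condition switches between a high state and a safe state, and the policymaker (PM) detects crime only to the extent that she enforces. Their Theorem 1 shows that she should use a cutoff in her belief. In the long run she then enforces fully, partially, or not at all, depending on the crime rate. Their proof constructs the value function from ordinary differential equations, so it relies on the belief being the only state variable.

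This paper improves their theorem in two separate directions. Both retain one neighborhood, exogenous crime, and conclusive detections.

First, I allow every parameter other than the discount rate to depend on the history of exogenous data. The rates and the cost need only be bounded and bounded away from zero. Call the ratio of the cost to the crime rate the *price of search*. Theorem 1 shows that a cutoff rule is optimal for all bounded harm processes exactly when the price of search, discounted at rate
$$r+\rho_L+\sqrt{8\rho_L\rho_H},$$
is a supermartingale under the safe state. In particular, a constant price suffices, however the other parameters move. If the condition fails, there is a harm process for which no cutoff rule is optimal.

Second, I return to constant parameters and allow any convex cost. CKM leave this case open and conjecture that enforcement would decline gradually after each detection. Theorem 2 proves that it declines monotonically, and continuously if the cost is strictly convex. It also extends their three cases.

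The first result rests on a pooling argument. Take two plans that start from different beliefs. A PM who holds the average belief can reproduce their combined flow of detections exactly. She loses only the effort she spends in the safe state, and the growth condition bounds that loss by a log-likelihood term. This bound is what makes the marginal value of enforcement cross zero only once.

**Related Literature.** The closest work is CKM, whose 2026 revision retains the constant-parameter theorem. They build on Keller, Rady, and Cripps (2005). Keller and Rady (1999) study experimentation with a switching state, and Weber (1986) proves a threshold theorem for continuous-time search for a moving object.

The model is a restless bandit in the sense of Whittle (1988). Threshold results for time-homogeneous hidden-state arms include Liu and Zhao (2010), Meshram, Manjunath, and Gopalan (2018), and Krishna, Meshram, and Kaza (2026). Kaza, Meshram, Mehta, and Merchant (2024) add a random availability process and obtain thresholds under bounds on the state's autocorrelation. I know of no earlier necessary and sufficient condition in a general random environment.

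Several tools are borrowed. Measuring sampling cost by a log-likelihood potential goes back to Wald's identity; see Morris and Strack (2019). Barilla (2025) converts such potentials into flow costs in a changing world. Bonatti and Hörner (2011) work with log-odds in exponential bandits. The necessity proof is a second-variation test in the spirit of Kelley, Kopp, and Moyer (1967). Theorem 2 is a changing-world counterpart of the monotone experimentation level in Moscarini and Smith (2001).

## 2 Preliminaries

### 2.1 Setup

Time is continuous and the discount rate is $r>0$. Exogenous data are described by a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ that satisfies the usual conditions and has $L^2(\mathbb P)$ separable. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. Processes built from the data are progressively measurable, and "a.e." refers to $dt\otimes\mathbb P$. Time subscripts are often suppressed.

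A hidden state switches from $L$ to $H$ at rate $\rho_L$ and from $H$ to $L$ at rate $\rho_H$. Crimes occur at rate $\lambda$ in state $H$ and never in state $L$. (My $\lambda$ is CKM's $\lambda x$.) The PM chooses enforcement $y\in[0,1]$ at flow cost $cy$. A crime is detected with probability $y$, and detection averts a harm $v$.

The processes $\rho_L,\rho_H,\lambda,c$ take values in a compact subset of $(0,\infty)$, and $\lambda_{\max}$ is an upper bound on $\lambda$. The **price of search**
$$\kappa_t:=c_t/\lambda_t$$
is right-continuous with left limits. A **harm process** is any bounded process $v\ge0$.

**Side information.** Under $\mathbb P$, the data are distributed as if the state were always $L$. Their information about the state is given by a strictly positive $\mathbb P$-martingale $Z$, right-continuous with left limits. To obtain the true law, draw the data from $\mathbb P$ and run the state and the crimes at the rates above. Then weight each history by the product of $Z_{t''}/Z_{t'}$ over the intervals $(t',t'']$ spent in $H$.

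Pure covariates correspond to $Z\equiv1$. A Brownian signal $U$ with drift $\mu$ in state $H$ corresponds to $Z_t=\exp(\mu U_t-\mu^2t/2)$. Tips arriving at positive, state-dependent rates are also covered. I call $(\rho_L,\rho_H,\lambda,c,Z)$ the **environment**.

**Prediction.** A *spell* lasts from a starting date $s$ until the next detection. A *plan* for a spell is a $[0,1]$-valued process $y$. Let $a_t$ and $b_t$ be the densities, relative to $\mathbb P$, of the events that the spell is still running at $t$ and the state is $H$ and $L$, respectively. From a belief $p$, these *masses* start at $(p,1-p)$. Writing $a=Z\tilde a$, they solve the pathwise linear system
$$\dot{\tilde a}=\rho_Lb/Z-(\rho_H+\lambda y)\tilde a,\qquad \dot b=\rho_Ha-\rho_Lb.\tag{1}$$
The belief is $p_t=a_t/(a_t+b_t)$, and the odds of the safe state are $\ell_t=b_t/a_t$. Detections have density $\lambda ya$. Each one starts a new spell at belief $1$.

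**PM's payoff.** A *policy* specifies a plan for each spell, depending measurably on the dates of earlier detections. Starting at date $s$, the PM maximizes the conditional expectation, under the true law, of
$$\int_s^\infty e^{-r(t-s)}(p_t\lambda_tv_t-c_t)\,y_t\,dt.$$
This is equivalent to minimizing unmitigated harm plus cost. Denote her value by $V_s(p)$. The myopic cutoff is $\hat p^M_t:=\kappa_t/v_t\in(0,\infty]$.

**Admissibility.** A **cutoff rule** is a policy for which there is a process $\hat p_t$, depending only on the exogenous data, such that
$$y_t=\begin{cases}1&\text{if }p_t>\hat p_t,\\0&\text{if }p_t<\hat p_t.\end{cases}\tag{2}$$
Lemma 3 shows that every cutoff process determines exactly one such policy, including the enforcement level at the cutoff. A cutoff rule is **optimal** if it is optimal from every date $s\ge0$ and every belief $p\in(0,1]$.

### 2.2 The constant-parameter benchmark

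In CKM's model there are no exogenous data, the parameters are constant, and $v=1$. Between detections,
$$\dot p=f(p,y):=\rho_L(1-p)-\rho_Hp-\lambda yp(1-p).$$
Let $\pi_0$ and $\pi_1<\pi_0$ be the roots in $(0,1)$ of $f(\cdot,0)$ and $f(\cdot,1)$. For $p\in[\pi_1,\pi_0]$, let $z(p)$ solve $f(p,z(p))=0$. CKM prove that a constant cutoff is optimal. It lies weakly above $\pi_0$ for low $\lambda$, weakly below $\pi_1$ for high $\lambda$, and between them otherwise. The proofs below do not use their theorem.

## 3 Optimal Predictive Enforcement

### 3.1 Covariates and side information

Define
$$\theta:=\rho_L+\sqrt{8\rho_L\rho_H},\qquad N_t:=\kappa_t\exp\Big(-\int_0^t(r+\theta_u)\,du\Big).$$

**Theorem 1.** *Fix an environment as in Section 2.1. The following are equivalent:*

*(i) $N$ is a $\mathbb P$-supermartingale.*

*(ii) For every harm process, some cutoff rule is optimal.*

*Under (i), the optimal policy is unique up to null sets, and its cutoff satisfies the following a.e.:*

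*Case A: If $\hat p^M_t\ge1$, then $\hat p_t=1$.*

*Case B: If $\hat p^M_t<1$, then $0<\hat p_t\le\hat p^M_t$, with $\hat p_t=\hat p_t^M$ if and only if $V_t$ is affine on $[\hat p^M_t,1]$.*

*Proof.* See Appendix A. □

Condition (i) is easy to check.

**Constant price.** If $\kappa$ is constant, (i) always holds. The cutoff structure therefore survives arbitrary fluctuations in harm and switching rates, together with any side information of the kind described above. CKM's model is a special case.

**Seasonal price.** If the environment is deterministic and $\kappa$ is absolutely continuous, (i) says that, for almost every $t$,
$$\dot\kappa/\kappa\le r+\rho_L+\sqrt{8\rho_L\rho_H}.$$
No larger bound would do.

**Markov covariates.** Suppose the parameters are functions of an observed finite Markov chain with transition rates $q_{jk}$ under $\mathbb P$. Then (i) holds if, for every $j$,
$$\sum_{k\ne j}q_{jk}\,(\kappa_k/\kappa_j-1)\le r+\theta_j.$$

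To see why a growth condition is needed, note that search today substitutes for search tomorrow. If tomorrow's price is much higher, the PM wants to search today at those beliefs from which she would otherwise have to search tomorrow. These need not be the highest beliefs. The motive is held in check by discounting and by the decay of information. The relevant decay rate turns out to be $\rho_L+2\rho_L\ell+\rho_H/\ell$, and its minimum over the odds $\ell$ is $\theta$.

**Remark 1 (Enforcement at the cutoff).** Suppose $Z\equiv1$ and the cutoff is absolutely continuous. For almost every $t$ at which $p_t=\hat p_t$, enforcement solves $f(\hat p_t,y_t)=d\hat p_t/dt$, with $f$ evaluated at the current parameters. For a constant cutoff and constant parameters, this is CKM's level $z(\hat p)$.

### 3.2 Convex enforcement cost

Now return to the benchmark of Section 2.2, and replace $cy$ by a continuous, convex, strictly increasing cost $C(y)$ with $C(0)=0$. Let $C'(0)$ and $k:=C'(1)\le\infty$ be its one-sided derivatives. Define
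$$\overline\lambda:=\frac{k(\rho_L+\rho_H-k)}{\rho_L-k}\ \text{ if }k<\rho_L,\qquad\overline\lambda:=\infty\ \text{ otherwise}.$$

**Theorem 2.** *With constant parameters and convex cost $C$, the value function is continuously differentiable on $(0,1)$, and*
$$B(p):=\lambda p\,[1+V(1)-V(p)-(1-p)V'(p)]$$
*is strictly increasing. The optimal policy is unique up to null sets. It is given by a nondecreasing function $y^*(p)\in\arg\max_y\{yB(p)-C(y)\}$.*

*There is a belief $p^*\in[\pi_1,\pi_0]$ to which $p_t$ converges monotonically in the absence of detection. After each detection, enforcement is nonincreasing and tends to $z(p^*)$. Moreover, there is $\underline\lambda\in[C'(0),C'(0)/\pi_0]$, independent of $\lambda$ and less than $\overline\lambda$, such that*

*Case 1: $p^*=\pi_0$ and $z(p^*)=0$ if $\lambda\le\underline\lambda$;*

*Case 2: $p^*=\pi_1$ and $z(p^*)=1$ if $\lambda\ge\overline\lambda$;*

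*Case 3: $p^*\in(\pi_1,\pi_0)$ and $z(p^*)\in(0,1)$ if $\lambda\in(\underline\lambda,\overline\lambda)$.*

*Proof.* See Appendix B. □

With a linear cost, $y^*$ is a cutoff rule and these are CKM's three cases. With a strictly convex cost, the maximizer is unique and continuous in $p$, so enforcement has no jumps between detections. If $C'(0)=0$, then Case 1 disappears: the PM never abandons the neighborhood, however low its crime rate.

## 4 Conclusion

With linear cost, the optimality of cutoff rules does not depend on stationarity. It is governed by a single growth condition on the price of search. With constant parameters, monotone enforcement does not depend on linear cost.

The growth condition is necessary for cutoff rules to work for *all* harm processes. A cutoff rule may still be optimal for a particular harm process when it fails. I have not combined the two theorems, and I have not extended CKM's comparative statics for the cutoff. Neighborhoods that compete for a common budget are also outside the analysis.

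## A Proof of Theorem 1

### A.1 Preliminary Results for a Single Spell

Nothing in this section uses condition (i).

Let $(\bar a,\bar b)$ be the solution of (1) under $y=0$. The system has nonnegative off-diagonal coefficients. By comparison, any plan with the same initial masses satisfies
$$e^{-\lambda_{\max}(t-s)}(\bar a_t,\bar b_t)\le(a_t,b_t)\le(\bar a_t,\bar b_t).\tag{3}$$
Also, $d(a+b)=\tilde a\,dZ-\lambda ya\,dt$. Thus $a_t+b_t+\int_s^t\lambda ya$ is a nonnegative local martingale, and
$$\mathbb E_s\Big[a_t+b_t+\int_s^t\lambda ya\,du\Big]\le a_s+b_s.\tag{4}$$

Fix a bounded process $W$, the *prize* for a detection. The *spell problem* is to maximize
$$J_s(a_s,b_s;y):=\mathbb E_s\int_s^\infty e^{-r(t-s)}\lambda y\,[Wa-\kappa(a+b)]\,dt=a_s\alpha^y_s+b_s\beta^y_s.$$
Here $\alpha^y_s$ and $\beta^y_s$ are the payoffs from the initial masses $(1,0)$ and $(0,1)$. By (4), they are bounded uniformly in $s$ and $y$. I take optional versions with the same bound. By (3), (4), and dominated convergence, $J_s$ is continuous in $L^1(\mathbb P)$ under a.e. convergence of plans.

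Choose plans $y^1,y^2,\dots$ that are dense among all plans in $L^2(e^{-t}dt\otimes\mathbb P)$, and set
$$V^W_t(p):=\sup_n\,\{p\alpha^{y^n}_t+(1-p)\beta^{y^n}_t\}.$$
This is progressively measurable, and it is convex and Lipschitz in $p$. By density, for each $t$ and each plan $y$, the line $p\mapsto p\alpha^y_t+(1-p)\beta^y_t$ lies below $V^W_t$ almost surely. Conversely, from any $\mathcal F_t$-measurable belief, using the first $y^n$ that comes within $\varepsilon$ of the supremum defines an $\varepsilon$-optimal plan. So $V^W$ is the value of the spell problem.

**Lemma 1.** *(a) Let $y,y'$ be plans, and let $(a',b')$ and $p'$ be the masses and belief under $y'$. From common initial masses,*
$$J_s(y')-J_s(y)=\mathbb E_s\int_s^\infty e^{-r(t-s)}\lambda a'(y'-y)\Big[W-\alpha^y-\frac{\kappa}{p'}\Big]dt.\tag{5}$$

*(b) Let $y$ be optimal from $(s,p)$. For each $t>s$, the line with coefficients $(\alpha^y_t,\beta^y_t)$ almost surely supports $V^W_t$ at $p_t$. Moreover, a.e., $y=1$ where $W-\alpha^y>\kappa/p_t$ and $y=0$ where $W-\alpha^y<\kappa/p_t$.*

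*Proof.* (a) The difference $(a'-a,b'-b)$ solves (1) for the plan $y$, starting from zero, with mass added to state $H$ at rate $-\lambda(y'-y)a'$. By variation of constants and iterated expectations, a unit added at date $t$ contributes $e^{-r(t-s)}\alpha^y_t$ to the payoff. The direct change in the flow payoff is $\lambda(y'-y)[Wa'-\kappa(a'+b')]$. Adding the two effects gives (5).

(b) If the line failed to touch $V^W_t$ at $p_t$ with positive probability, switching to an $\varepsilon$-optimal plan at $t$ would be profitable for small $\varepsilon$. Next, apply (5) to $y'=y+\varepsilon(y''-y)$, divide by $\varepsilon$, and let $\varepsilon\to0$. For every plan $y''$ this gives
$$\mathbb E\int_s^\infty e^{-r(t-s)}\lambda a\,(y''-y)\,[W-\alpha^y-\kappa/p_t]\,dt\le0.$$
Take $y''$ to be the indicator that the bracket is positive. □

**Lemma 2.** *For each harm process there is a bounded $W$, unique a.e., with $W_t=v_t+V^W_t(1)$. The PM's value is $V=V^W$. A policy is optimal if and only if its plans solve the spell problem in the first spell and in almost every later spell that is reached.*

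*Proof.* From a unit initial mass, let $D:=\mathbb E_s\int_s^\infty e^{-r(t-s)}\lambda ya\,dt$. By (4),
$$D\le\lambda_{\max}\,\mathbb E_s\int_s^\infty e^{-r(t-s)}(a+b)\,dt\le\lambda_{\max}(1-D)/r.$$
Hence $D\le d:=\lambda_{\max}/(r+\lambda_{\max})<1$. The map $W\mapsto v+V^W(1)$ is therefore a contraction in the essential supremum norm, and it has a unique fixed point.

Fix a policy. Let $\Pi_n$ be its payoff if play stops at the $n$th detection date $s_n$ with terminal reward $V^W_{s_n}(1)$. Then $V^W_s(p)-\Pi_1$ is the shortfall of the first plan in the spell problem. Likewise, $\Pi_n-\Pi_{n+1}$ is the expected discounted shortfall of the plan used after the $n$th detection. (Detection dates have densities, so null sets of dates do not matter.)

The expected discount factor at $s_n$ is at most $d^n$, so $\Pi_n$ converges to the policy's payoff. That payoff thus equals $V^W_s(p)$ minus a sum of nonnegative shortfalls. Using the $\varepsilon$-optimal plan described above in every spell makes the sum at most $\varepsilon/(1-d)$. Both claims follow. □

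**Lemma 3.** *Given a cutoff process $\hat p$ and a start $(s,p)$ with $p>0$, there is a plan satisfying (2), unique a.e. It can be chosen jointly measurable in $s$.*

*Proof.* Let $w:=Z\ell=b/\tilde a$, so that $p_t=Z/(Z+w)$. By (1),
$$\dot w=\rho_HZ+(\rho_H-\rho_L+\lambda y)w-\rho_Lw^2/Z.\tag{6}$$
Consider two solutions that obey (2). Where $w>w'$, we have $y\le y'$. Therefore
$$\tfrac{d}{dt}(w-w')^+\le(\rho_H+\lambda)(w-w')^+,$$
and Gronwall's inequality gives $w=w'$. Since $w>0$ after $s$, equation (6) then determines $y$.

For existence, use the Lipschitz feedback $y^{(n)}=\min\{1,n(p_t-\hat p_t)^+\}$. The resulting solutions increase with $n$ and are locally bounded, so they converge to some $w$. On each path, $w$ solves (6) with $y$ a weak limit of the $y^{(n)}$. Where the limiting belief is above the cutoff, $y^{(n)}\to1$, and where it is below, $y^{(n)}\to0$. So $y$ satisfies (2). Reading $y$ off the left derivative of $w$ gives the required measurability. □

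### A.2 Pooling

Let $\Phi(a,b):=b\log(b/a)$, with $\Phi(a,0)=0$. This function is convex and homogeneous of degree one.

Take two plans $y',y''$ with deterministic initial masses at $s$, both having positive mass in state $H$. Define
$$(a,b):=(a'+a'',\,b'+b''),\qquad y:=\frac{y'a'+y''a''}{a}.$$
Then $y$ is a plan. Since $ya=y'a'+y''a''$, the pooled masses $(a,b)$ solve (1) under $y$.

**Lemma 4.** *Under (i),*
$$J_s(a_s,b_s;y)-\kappa_s\Phi(a_s,b_s)\ \ge\ \big[J_s(a'_s,b'_s;y')-\kappa_s\Phi(a'_s,b'_s)\big]+\big[J_s(a''_s,b''_s;y'')-\kappa_s\Phi(a''_s,b''_s)\big].$$
*The inequality is almost surely strict if the two initial beliefs differ.*

*Proof.* The terms of $J_s$ that involve $ya$ add up exactly. Hence
$$J_s(y)-J_s(y')-J_s(y'')=\mathbb E_s\int_s^\infty e^{-r(t-s)}\kappa\,\Gamma\,dt,\qquad\Gamma:=\lambda(y'b'+y''b''-yb).\tag{7}$$

For any plan, (1) gives
$$\frac{d}{dt}\Phi(\tilde a,b)=(\rho_Ha-\rho_Lb)(1+\log Z+\log\ell)-\rho_L\frac{b^2}{a}+\rho_Hb+\lambda yb.$$
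The function $\Phi(\tilde a,b)$ is absolutely continuous even if $b_s=0$, because $b_t$ is then of order $t-s$ near $s$. Rearranging,
$$\lambda yb=\frac{d}{dt}\Phi(\tilde a,b)+\theta\,\Phi(a,b)+a\,\psi(\ell)+\Lambda(a,b).\tag{8}$$
Here $\Lambda$ is linear, with coefficients that do not depend on the plan, and
$$\psi(\ell):=\rho_L\ell^2-\rho_H\log\ell-\sqrt{8\rho_L\rho_H}\;\ell\log\ell.$$
The function $\psi$ is strictly convex, since
$$\psi''(\ell)=\Big(\sqrt{2\rho_L}-\frac{\sqrt{\rho_H}}{\ell}\Big)^2.$$

Define
$$R:=\Phi(a',b')+\Phi(a'',b'')-\Phi(a,b),\qquad S:=a'\psi(\ell')+a''\psi(\ell'')-a\psi(\ell).$$
Both are nonnegative by convexity, and $S>0$ when $\ell'\ne\ell''$. Since $\Phi(\tilde a,b)=\Phi(a,b)+b\log Z$, the value of $R$ is unchanged if each $a$ is replaced by $\tilde a$. Applying (8) to the three plans, the linear terms cancel and
$$\Gamma=\dot R+\theta R+S.$$
With $Q_t:=R_t\exp(\int_0^t\theta)$, this reads
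$$e^{-rt}\kappa\,\Gamma=N\dot Q+e^{-rt}\kappa S.$$

Choose bounded stopping times $\tau_n\uparrow\infty$ such that the variation of $Q$ on $[s,\tau_n]$ is at most $n$. The process $N$ is a bounded positive supermartingale, and $Q$ is nonnegative and continuous. Integration by parts gives
$$\mathbb E_s\int_s^{\tau_n}N\,dQ=\mathbb E_s\Big[N_{\tau_n}Q_{\tau_n}-N_sQ_s-\int_s^{\tau_n}Q\,dN\Big]\ge-N_sQ_s=-e^{-rs}\kappa_sR_s.$$
Let $n\to\infty$, using dominated convergence for $\Gamma$ and monotone convergence for $S$. It follows that (7) is at least
$$-\kappa_sR_s+\mathbb E_s\int_s^\infty e^{-r(t-s)}\kappa S\,dt.$$
This proves the inequality. If the initial beliefs differ, then $\ell'\ne\ell''$ for a positive length of time, which makes it strict. □

### A.3 Sufficiency

Assume (i). Let $W$ be as in Lemma 2, and write $V=V^W$.

*Step 1: The spell problem has an optimal plan from each $(s,p)$ with $p>0$.*

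Describe a plan by $g:=ya$. By (1), the masses are affine functions of $g$. Apply Lemma 4 with initial masses $\mu(p,1-p)$ and $(1-\mu)(p,1-p)$, where $\mu\in(0,1)$. The $\Phi$ terms cancel, so the feasible $g$ form a convex set on which $\mathbb EJ_s$ is concave.

Take a maximizing sequence $g^n$. The processes $g^n/\bar a$ lie in $[0,1]$. By weak compactness and Mazur's lemma, there are convex combinations of tails of the sequence that converge a.e. By concavity, these are still maximizing. The associated masses converge pathwise by variation of constants, and (3) keeps the limit of $a$ positive. So the plans $g/a$ converge a.e., and their limit maximizes $\mathbb EJ_s$ by continuity. Since $\sup\mathbb EJ_s=\mathbb EV_s(p)$ and $J_s\le V_s(p)$, the limit attains $V_s(p)$ almost surely.

*Step 2: For each $t$, almost surely, $G_t(p):=\kappa_t\Phi(p,1-p)-V_t(p)$ is strictly convex and $V_t$ is continuously differentiable on $(0,1)$.*

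For distinct rationals $p',p''\in(0,1)$, pool their optimal plans with weight one half each. Lemma 4 gives
$$G_t\big(\tfrac{p'+p''}{2}\big)<\tfrac12G_t(p')+\tfrac12G_t(p'').$$
By continuity, $G_t$ is convex and is affine on no interval. The convex functions $G_t$ and $V_t$ have a smooth sum, so neither has a kink.

*Step 3: The cutoff rule is the unique optimal policy.*

Put $\phi(p):=\Phi(p,1-p)$. Direct calculation gives $\phi(p)+(1-p)\phi'(p)=1-1/p$. Therefore
$$\delta_t(p):=W_t-V_t(p)-(1-p)V_t'(p)-\frac{\kappa_t}{p}=W_t-\kappa_t+G_t(p)+(1-p)G_t'(p).\tag{9}$$
The last two terms give the height at $1$ of the tangent to $G_t$ at $p$. By strict convexity, $\delta_t$ is strictly increasing. Using right derivatives on the exceptional null set, define the progressively measurable process
$$\hat p_t:=\min\big\{1,\ \inf\{p\in\mathbb Q\cap(0,1):\delta_t(p)>0\}\big\}.$$

Let $y$ be any optimal plan. For $t>s$ we have $p_t\in(0,1)$. By Lemma 1(b) and Step 2, $\alpha^y_t=V_t(p_t)+(1-p_t)V_t'(p_t)$, so
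$$W_t-\alpha^y_t-\kappa_t/p_t=\delta_t(p_t).$$
Lemma 1(b) and Fubini's theorem now show that $y$ satisfies (2) a.e. By Step 1 and Lemma 3, the cutoff plan is the unique optimal plan from every $(s,p)$. Lemma 2 then gives (ii) and uniqueness.

*Step 4: Cases A and B.*

Since $W=v+V(1)$, equation (9) becomes
$$\delta_t(p)=v_t+I_t(p)-\kappa_t/p,\qquad I_t(p):=V_t(1)-V_t(p)-(1-p)V'_t(p).$$
The function $I_t$ is nonnegative and bounded, and it tends to zero as $p\to1$. It vanishes at $p$ exactly when $V_t$ is affine on $[p,1]$. Hence $\delta_t(0+)=-\infty$ and $\delta_t(1-)=v_t-\kappa_t$. If $\hat p^M_t<1$, then $\delta_t(\hat p^M_t)=I_t(\hat p^M_t)$. Both cases follow. □

### A.4 Necessity

Suppose (i) fails. I construct a harm process with two short windows in which enforcement is worthwhile. In the first window, the PM will want to enforce more at a lower belief than at a higher one.

For $s<T$ and $q\in(0,1)$, let $(\bar a,\bar b)$ be the no-enforcement masses from $(s,q)$, and let $\bar\ell=\bar b/\bar a$. Define
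$$X:=\frac{\kappa_T}{\kappa_s}\exp\Big(-\int_s^T\big(r+\rho_L+2\rho_L\bar\ell+\rho_H/\bar\ell\,\big)dt\Big).$$

*Step 1: For some $(s,T,q)$, we have $\mathbb E_sX>1$ with positive probability.*

Suppose not. Then $\mathbb E_sX\le1$ also holds when $q$ is $\mathcal F_s$-measurable and takes countably many values. Let $\ell^*:=\sqrt{\rho_H/(2\rho_L)}$. This process is bounded above and away from zero, and
$$\rho_L+2\rho_L\ell^*+\rho_H/\ell^*=\theta.$$

Divide any interval $[s,T]$ into $n$ equal cells. On the first cell, start the no-enforcement odds at $1$. On each later cell, restart them at the average of $\ell^*$ over the preceding cell, rounded up to a multiple of $1/n$. Call the resulting path $\ell^{(n)}$. Iterated expectations give
$$\mathbb E_s\Big[\kappa_T\exp\Big(-\int_s^T\big(r+\rho_L+2\rho_L\ell^{(n)}+\rho_H/\ell^{(n)}\big)dt\Big)\Big]\le\kappa_s.$$

By (6), on each path and for large $n$, the product $Z\ell^{(n)}$ changes by $O(1/n)$ within a cell. So $\ell^{(n)}$ stays bounded above and away from zero. It converges to $\ell^*$ at every Lebesgue point of $\ell^*$ in $(s,T)$ at which $Z$ is continuous. Bounded convergence now gives $\mathbb E_sN_T\le N_s$. This holds for all $s<T$, contradicting the failure of (i).

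*Step 2: Construction of the harm process.*

Fix $(s,T,q)$ from Step 1. Let $\zeta>s$ be the first time that $Z_t/Z_s$ leaves $(1/M,M)$. For $M$ large enough, there are $\eta>0$ and an event $A\in\mathcal F_s$ of positive probability on which
$$\chi:=\mathbb E_s\big[X\,1_{\{\zeta>T\}}\big]\ge1+\eta.$$
On $[s,\zeta\wedge(T+1))$, both $\bar a$ and $\bar b$ lie between positive constants. Put $\xi:=1+3/\eta$. For small $\varepsilon>0$, define the windows
$$S_1:=\Big\{t\in[s,\zeta):\int_s^t\lambda\le\varepsilon\Big\},\qquad S_2:=\Big\{t\in[T,\zeta):\int_T^t\lambda\le\xi\varepsilon\Big\},$$
and the prize
$$W:=\begin{cases}\kappa(1+e^{2\varepsilon}\bar\ell)&\text{on }S_1,\\ \kappa(1+\bar\ell)&\text{on }S_2,\\ \kappa/2&\text{elsewhere}.\end{cases}$$
Below, all $O(\cdot)$ bounds are deterministic and uniform over plans.

The flow payoff in the spell problem can be positive only in the windows. These lie in two deterministic intervals of length $O(\varepsilon)$. By (4), $0\le V^W\le O(\varepsilon)$. For small $\varepsilon$, therefore,
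$$v:=W-V^W(1)$$
is a harm process, after modification on a null set. Its prize in Lemma 2 is $W$.

An optimal plan $y'$ vanishes a.e. outside the windows. To see this, let $y$ be its restriction to the windows. Then $\alpha^y=O(\varepsilon)$, so outside the windows the bracket in (5) is at most $-\kappa/2+O(\varepsilon)<0$. From now on, I consider only plans that vanish outside the windows.

*Step 3: The payoff to second order.*

Start at date $s$ with odds $\ell_s=\bar\ell_se^{-j\varepsilon}$, where $j\in\{0,\xi\}$. The belief is higher when $j=\xi$. Let $x:=\log(\bar\ell/\ell)$. By (6),
$$\dot x=-\frac{\rho_H}{\bar\ell}(e^x-1)-\rho_L\bar\ell\,(1-e^{-x})-\lambda y.$$
The first two terms push $x$ toward zero, and $\int\lambda y=O(\varepsilon)$. So $x=O(\varepsilon)$. By (3), also $b=\bar b\,(1+O(\varepsilon))$. Define
$$Y_i:=\frac1\varepsilon\int_{S_i}\lambda y\,dt,\qquad\gamma:=\exp\Big(-\int_s^T(\rho_L\bar\ell+\rho_H/\bar\ell)\,dt\Big)\le1.$$
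Linearizing the equation for $x$ gives
$$x_t=\varepsilon j-\int_s^t\lambda y+O(\varepsilon^2)\ \text{ on }S_1,\qquad x_t=\varepsilon\gamma(j-Y_1)-\int_T^t\lambda y+O(\varepsilon^2)\ \text{ on }S_2.\tag{10}$$

The flow payoff is $\lambda y\kappa b\,(e^{x+2\varepsilon}-1)$ on $S_1$ and $\lambda y\kappa b\,(e^x-1)$ on $S_2$. Since $\dot{\bar b}/\bar b=\rho_H/\bar\ell-\rho_L$,
$$e^{-r(T-s)}\frac{\kappa_T\bar b_T}{\kappa_s\bar b_s}=\frac{X}{\gamma^2}.$$
The integral inside $J_s$, divided by $\varepsilon^2\kappa_s\bar b_s$, therefore equals
$$(j+2)Y_1-\frac{Y_1^2}{2}+1_{\{\zeta>T\}}\frac{X}{\gamma^2}\Big[\gamma(j-Y_1)Y_2-\frac{Y_2^2}{2}\Big]\tag{11}$$
up to an error. By right-continuity of $\kappa$, the error is dominated by a random variable that does not depend on the plan and tends to zero in $L^1$ as $\varepsilon\to0$.

The bracket in (11) is at most $\gamma^2((j-Y_1)^+)^2/2$. The variable $Y_1\in[0,1]$ is known by a deterministic date $s+O(\varepsilon)$. By right-continuity of the filtration, the conditional expectation of $X1_{\{\zeta>T\}}$ at that date tends to $\chi$ in $L^1$. Hence, up to a uniformly vanishing error in $L^1$, the normalized payoff of any plan is at most $\mathbb E_sF_j(Y_1)$, where
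$$F_j(m):=(j+2)m-\frac{m^2}{2}+\frac{\chi}{2}\big((j-m)^+\big)^2.$$
Conversely, for $m\in\{0,1\}$, consider the plan with $y=m$ on $S_1$ and $y=\gamma(j-m)^+/\xi$ on $S_2$. Its normalized payoff tends to $F_j(m)$ in $L^1$.

*Step 4: No cutoff rule is optimal for some small $\varepsilon$.*

On $A$, for all $m\in[0,1]$,
$$F_0'(m)=2-m\ge1,\qquad F_\xi'(m)=2-(\chi-1)(\xi-m)\le-1.$$
Suppose that a cutoff rule were optimal for every small $\varepsilon$. By Lemma 2, its first-spell plans solve the spell problem. Step 3 then implies that, in probability on $A$, $Y_1\to1$ when $j=0$ and $Y_1\to0$ when $j=\xi$.

By (10), however, the value of $x$ for $j=\xi$ exceeds that for $j=0$ by at least $(\xi-1)\varepsilon-O(\varepsilon^2)>0$ throughout $S_1$. The first belief thus stays strictly above the second. A cutoff rule must then give a weakly larger $Y_1$ for $j=\xi$, a contradiction. So (ii) fails. □

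## B Proof of Theorem 2

The spell problem is now deterministic and time-homogeneous, with payoff
$$\int_0^\infty e^{-rt}\,[\lambda yWa-C(y)(a+b)]\,dt.$$
The proof of Lemma 2 applies with constant prizes and gives $W=1+V(1)$. An optimal plan exists from every belief. Indeed, the plans are weak* compact, the masses converge locally uniformly along weak* convergent sequences, and convexity of $C$ makes the payoff upper semicontinuous. Write $\rho:=\rho_L+\rho_H$.

*Step 1: The law of motion of the marginal benefit.*

For any plan, the conditional payoffs satisfy
$$\dot\alpha=r\alpha-\lambda y(W-\alpha)+C(y)+\rho_H(\alpha-\beta),\qquad\dot\beta=r\beta+C(y)-\rho_L(\alpha-\beta).$$
The slope $\sigma:=\alpha-\beta$ therefore satisfies
$$\dot\sigma=(r+\rho)\sigma-\lambda y(W-\alpha).$$
Since $\alpha\le V(1)$, we have $W-\alpha\ge1$. As $\sigma$ is bounded, integrating forward gives $\sigma\ge0$. So $V$ is nondecreasing as well as convex and Lipschitz.

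Fix an optimal plan and let $B_t:=\lambda p_t(W-\alpha_t)$, which is positive and bounded. Identity (5) becomes
$$J(y')-J(y)=\int_0^\infty e^{-rt}(a'+b')\big[(y'-y)\lambda p'(W-\alpha)-C(y')+C(y)\big]dt.$$
Take $y'=y+\varepsilon(y''-y)$, use $C(y')-C(y)\le\varepsilon[C(y'')-C(y)]$, and let $\varepsilon\to0$. This shows that
$$y_t\in\arg\max_y\{yB_t-C(y)\}\quad\text{for almost every }t.\tag{12}$$

As in Lemma 1(b), the line $(\alpha_t,\beta_t)$ supports $V$ at $p_t$. By time-homogeneity, every line $(\alpha_u,\beta_u)$ lies below $V$. Hence $u\mapsto p_t\alpha_u+(1-p_t)\beta_u$ is maximized at $u=t$, and so $\dot\alpha=(1-p_t)\dot\sigma$ for almost every $t$. When this and $\dot p=f(p,y)$ are substituted into the derivative of $B_t$, the terms in $y$ cancel:
$$\dot B_t=\lambda p_t(1-p_t)\,\Xi(p_t,\sigma_t),\tag{13}$$
where
$$\Xi(p,\sigma):=\Big(\frac{\rho_L}{p}-\frac{\rho_H}{1-p}\Big)\big[W-V(p)-(1-p)\sigma\big]-(r+\rho)\sigma.$$

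*Step 2: $\Xi$ changes sign once.*

Move along the graph of the subdifferential of $V$, with $p$ and $\sigma$ both nondecreasing. The square bracket is nonincreasing and at least $1$, and $\sigma\ge0$. The first factor is strictly decreasing in $p$ and vanishes at $\pi_0$.

Consequently, $\Xi$ is strictly decreasing along the graph for $p\le\pi_0$ and negative for $p>\pi_0$. It tends to $+\infty$ as $p\to0$. So there is $p^*\in(0,\pi_0]$ such that $\Xi>0$ for $p<p^*$ and $\Xi<0$ for $p>p^*$. At most one subgradient at $p^*$ makes $\Xi$ zero.

The right side of (13) extends continuously to the compact closure of the graph, and it is nonzero at $p=0$ and $p=1$. It is therefore bounded away from zero whenever $p$ is bounded away from $p^*$.

*Step 3: The belief converges monotonically to $p^*$.*

Suppose that (12) holds at $t_0$, that $p_{t_0}>p^*$, and that $f(p_{t_0},y_{t_0})\ge0$. As long as $p_t>p^*$, equation (13) gives $B_t<B_{t_0}$, so $y_t\le y_{t_0}$ by (12). Comparison with the constant plan $y_{t_0}$ then gives $p_t\ge p_{t_0}$. This persists forever, so $B_t\to-\infty$, which is impossible.

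Hence $\dot p_t<0$ for almost every $t$ with $p_t>p^*$. Symmetrically, $\dot p_t>0$ for almost every $t$ with $p_t<p^*$. The belief thus moves strictly monotonically toward $p^*$ and stays there if it arrives. It converges to $p^*$, since otherwise (13) would make $B_t$ unbounded. A belief starting at $1$ never falls below $\pi_1$, so $p^*\ge\pi_1$.

*Step 4: Differentiability, monotonicity, and uniqueness.*

An optimal path from $1$ sweeps out $(p^*,1)$, and $\sigma_t$ is continuous along it. So $V$ has a continuous selection of subgradients on this interval and is continuously differentiable there. Along the path, $B_t=B(p_t)$, and both $B_t$ and $p_t$ strictly decrease. Hence $B$ is strictly increasing on $(p^*,1)$. Paths from small beliefs give the same conclusions on $(0,p^*)$.

Both one-sided derivatives of $V$ at $p^*$ make $\Xi$ zero. If the path approaches $p^*$ asymptotically, this holds because $\dot B_t$ converges and $B_t$ is bounded. If it arrives in finite time, the plan is constant at $z(p^*)$ thereafter, so $\alpha_t$, $\beta_t$, and $B_t$ are constant and (13) applies. By Step 2, the two derivatives coincide. Thus $V$ is continuously differentiable on $(0,1)$, and $B$ is continuous and strictly increasing.

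The maximizer in (12) is therefore monotone in $p$, and it is unique outside a countable set of beliefs. By Step 3, a path spends no time in that set except possibly at $p^*$. At $p^*$ it uses $z(p^*)$, which is a maximizer by (12) applied to the path starting there. This defines a nondecreasing $y^*$ that every optimal plan follows. The Gronwall argument of Lemma 3 gives uniqueness.

After a detection, $y^*(p_t)$ is nonincreasing. Its limit $y_\infty$ satisfies $f(p^*,y_\infty)=0$, so $y_\infty=z(p^*)$.

*Step 5: The three cases.*

We have $p^*=\pi_0$ if and only if never enforcing is optimal from $\pi_0$, that is, if and only if $V(\pi_0)=0$. The value $V(\pi_0)\ge0$ is nondecreasing in $\lambda$, because scaling $y$ down reproduces the same detections at no greater cost. It is lower semicontinuous in $\lambda$, being a supremum of policy payoffs that are continuous in $\lambda$. So it vanishes exactly when $\lambda\le\underline\lambda$, for some $\underline\lambda$.

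If $\lambda\le C'(0)$, no flow payoff is positive. If $\lambda\pi_0>C'(0)$, a small constant $y$ earns $(\lambda\pi_0y-C(y))/r>0$ from $\pi_0$. Hence $C'(0)\le\underline\lambda\le C'(0)/\pi_0$.

Next, $p^*=\pi_1$ if and only if $\lambda\pi_1\ge k$. Indeed, if $\lambda\pi_1\ge k$, then $B(p)\ge\lambda p>k$ for $p>\pi_1$. So $y^*=1$ there, and the belief converges to $\pi_1$. Conversely, if $p^*=\pi_1$, then $y^*(\pi_1)=1$, and so $y^*=1$ on $[\pi_1,1]$. A single plan is then optimal on that interval, so $V$ is affine there and $B(\pi_1)=\lambda\pi_1$. Optimality of $y=1$ at $\pi_1$ requires $\lambda\pi_1\ge k$.

Finally, $f(\pi_1,1)=0$ gives
$$\lambda\pi_1=\rho_L-\rho_H\frac{\pi_1}{1-\pi_1}.$$
As $\lambda$ rises from $0$ to $\infty$, this increases from $0$ to $\rho_L$. If $k<\rho_L$, it equals $k$ at $\lambda=\overline\lambda$, and there $\overline\lambda=k/\pi_1>C'(0)/\pi_0\ge\underline\lambda$. If $k\ge\rho_L$, it never reaches $k$. The three cases follow. □
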